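# The Price of Corrupted Labels: Linear, Quadratic or Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that succeeds with $n$ labels of one type may have to make do with labels of another. We determine how many of these it needs in the worst case, for every pair of corruptions of a finite label set and with no assumption on the statistical model. Up to logarithmic factors the answer is $n$, $n^2$ or infinity, and a linear algebraic test on the two corruption matrices decides which. This holds for the excess over the Bayes risk under every bounded loss, and for estimation in every compact metric space. In particular, a reconstructible corruption can halve the exponent of a minimax rate, and can do no worse. Realizable classification is cheaper. There every corruption with distinct columns, reconstructible or not, costs at most a factor of order $\log(1/\epsilon)$ at error $\epsilon$, and this factor can be necessary. Our main upper bound applies the method of unbiased estimators to an entire learning algorithm.

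## 1 Introduction

Minimax rates for supervised learning are usually derived for clean labels, one model at a time. In practice labels may be flipped, missing, or replaced by sets of candidates. Each such corruption appears to require a new analysis of each model.

Van Rooyen and Williamson [20, 21] asked for a theory that compares the corruptions themselves. Their upper bounds correct the loss, following [10, 16], and their lower bounds combine Le Cam's method with strong data processing. Where both give the rate $n^{-1/2}$, a reconstructible corruption changes only the constants. Faster rates are treated under additional conditions, and non-reconstructible corruptions are left open.

These results compare particular *bounds*. The same is largely true of later work, which establishes rates under label noise for particular algorithms and models [6, 19]. Blackwell's theorem [3] compares the risks themselves, but it applies only when one type of data can simulate the other. Noisy labels cannot simulate clean ones, or even slightly less noisy ones.

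Here we compare risks directly, including in models whose minimax rates are unknown. The contributions are:

- A way to correct an arbitrary learning algorithm for corruption, without bias and without increasing its variance (theorems 2 and 3).
- A proof that replacing one corruption by another has a linear, quadratic or infinite price, with an explicit criterion for each case (theorems 1 and 4).
- The worst case value of a mixed data set, and a proof that some restriction on the loss is needed (section 4).
- A sharp logarithmic price for realizable classification, over arbitrary families of distributions and without reconstructibility (theorem 6).

The longer proofs are collected in the appendix.

## 2 The Decision Theoretic Setting

### 2.1 Corruptions

Let $X$ be a countable set of instances and $Y$ a set of $d\ge2$ labels. Countability only avoids measure theory, and no constant depends on $X$. An *experiment* is an arbitrary family $(P_\theta)_{\theta\in\Theta}$ of distributions on $X\times Y$. Write $\eta_\theta(x)$ for the conditional distribution of the label at $x$.

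A *corruption* is a known Markov kernel $T:Y\rightsquigarrow Z_T$ with $Z_T$ finite, viewed as a column stochastic matrix. Its columns are the distributions $T(y)$. Its rows are the vectors $T_t=T(t|\cdot)\in\mathbb R^Y$, and we discard zero rows. A *$T$-sample* is a pair $(x,t)$ with $(x,y)\sim P_\theta$ and $t\sim T(y)$. The identity matrix $I$ gives clean samples.

### 2.2 Loss and Risk

We consider two kinds of problem.

- **Prediction.** We are given a set $B$ of predictions and a loss $\ell:Y\times B\to[0,1]$. For a distribution $q$ on $Y$ put
$$r(q,b)=\mathbb E_{y\sim q}\ell(y,b)-\inf_{b'}\mathbb E_{y\sim q}\ell(y,b').$$
An action is a function $f:X\to B$, with regret $\mathbb E_x\, r(\eta_\theta(x),f(x))$.
- **Estimation.** We are given a compact metric space $(A,\rho)$ of diameter at most $1$ and a target $\psi:\Theta\to A$. An action $a\in A$ has regret $\rho(\psi(\theta),a)$.

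The risk $\mathcal R(\theta,\mathcal A)$ of a randomized algorithm $\mathcal A$ is its expected regret. The minimax risk with $n$ iid $T$-samples is $\underline{\mathcal R}(T,n)$.

### 2.3 Reconstructing One Corruption from Another

**Definition 1.** A *reconstruction* of $S$ from $T$ is a real matrix $R$ with $RT=S$. It is *faithful* if
$$R(z,t)\ne0\quad\Longrightarrow\quad\operatorname{supp}T_t\subseteq\operatorname{supp}S_z .$$
The *exponent* $\gamma(S,T)$ is $1$ if a faithful reconstruction exists, $2$ if reconstructions exist but none is faithful, and $\infty$ otherwise.

A faithful reconstruction may use negative weights, but never puts weight on an $S$-label that the true label could not have produced. One exists exactly when each row $S_z$ lies in the span of the rows of $T$ supported within $\operatorname{supp}S_z$. Reconstructibility in the sense of [20] is the condition $\gamma(I,T)<\infty$.

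**Theorem 1.** *Suppose $\gamma=\gamma(S,T)<\infty$. There is a constant $C$, depending only on $S$ and $T$, such that the following holds for every experiment, every $\delta\in(0,\frac12]$ and every algorithm $\mathcal A$ that uses $n\ge1$ $S$-samples.*

*(a) In a prediction problem, there is an algorithm $\tilde{\mathcal A}$ using at most $Cn^\gamma\log(1/\delta)$ $T$-samples with*
$$\mathcal R(\theta,\tilde{\mathcal A})\le4(d+1)\,\mathcal R(\theta,\mathcal A)+\delta\qquad\text{for all }\theta.$$
*This algorithm does not depend on the experiment.*

*(b) In an estimation problem, there is an algorithm $\tilde{\mathcal A}$ using at most $Cn^\gamma\log^2(n/\delta)$ $T$-samples with*
$$\mathcal R(\theta,\tilde{\mathcal A})\le C\log(n/\delta)\,\mathcal R(\theta,\mathcal A)+\delta\qquad\text{for all }\theta.$$

Thus in every such problem a minimax rate $n^{-\beta}$ under $S$ gives a rate $n^{-\beta/\gamma}$ under $T$, up to logarithms. Theorem 4 shows that the exponents $2$ and $\infty$ are attained for every pair to which definition 1 assigns them.

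## 3 Upper Bounds for Exchanging Corruptions

### 3.1 Unbiased Estimators for Whole Algorithms

The method of unbiased estimators applies the transpose of $R$ to a function of one sample. An algorithm is a function of $n$ samples, and correcting every coordinate can multiply its second moment by a factor exponential in $n$. We prevent this by first diluting the data.

Let $R$ be a faithful reconstruction. Let $\kappa\ge1$ be the least number such that, for all $y$ and $z$,
$$\sum_tT(t|y)\,\|R(\cdot,t)\|_1\,|R(z,t)|\le\kappa\,S(z|y).\tag{1}$$
Faithfulness makes the left side vanish whenever $S(z|y)=0$, so $\kappa$ is finite. By Cauchy–Schwarz, for all $y$ and all $g:Z_S\to\mathbb R$,
$$\sum_tT(t|y)\Big(\sum_zR(z,t)g(z)\Big)^2\le\kappa\sum_zS(z|y)g(z)^2.\tag{2}$$

A *thinned sample* is an $S$-sample with probability $1/\kappa$, and the blank symbol $\bot$ otherwise. For a function $\phi$ of one thinned sample, define a function of one $T$-sample by
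$$M\phi(x,t)=\phi(\bot)+\frac1\kappa\sum_zR(z,t)\big(\phi(x,z)-\phi(\bot)\big).$$

**Theorem 2 (Corruption Corrected Statistics).** *For a bounded function $\phi$ of $N$ thinned samples, let $\tilde\phi=M^{\otimes N}\phi$, a bounded function of $N$ $T$-samples. The map $\phi\mapsto\tilde\phi$ is linear and fixes constants. Under every distribution on $X\times Y$,*
$$\mathbb E\tilde\phi=\mathbb E\phi,\qquad\mathbb E\tilde\phi^2\le\mathbb E\phi^2 .$$

*Proof.* Take $N=1$, and suppose first that $\phi(\bot)=0$. Write $\mathbb E_S$ for expectation over an $S$-sample. As $RT=S$, we have $\mathbb E M\phi=\kappa^{-1}\mathbb E_S\phi=\mathbb E\phi$. By (2),
$$\mathbb E(M\phi)^2\le\kappa^{-1}\mathbb E_S\phi^2=\mathbb E\phi^2.$$
Since the means agree, both conclusions survive adding a constant to $\phi$. For general $N$, apply them to one coordinate at a time with the others held fixed. ∎

By the Chernoff bound, a *block* of $N=\lceil4\kappa n\rceil$ thinned samples has at least $n$ non-blank entries, except with probability $e^{-n}$. So $\mathcal A$ can be run on a block, acting arbitrarily in the exceptional case, at an additional risk of at most $e^{-n}$.

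### 3.2 Upper Bounds without Logarithms

For the most common losses, theorem 2 gives a constant factor in the sample size with almost no change in the risk.

**Theorem 3.** *Suppose $\gamma(S,T)=1$, let $\mathcal A$ use $n$ $S$-samples, and put $N=\lceil4\kappa n\rceil$.*

*(a) For the Brier loss $\ell(y,b)=\frac12\|e_y-b\|_2^2$ on probability vectors $b$, some algorithm using $N$ $T$-samples has risk at most $\mathcal R(\theta,\mathcal A)+e^{-n}$ for all $\theta$.*

*(b) If $|B|=k$ is finite and $\xi\in(0,1]$, some algorithm using $\lceil4k/\xi^2\rceil N$ $T$-samples has risk at most $(1+\xi)(\mathcal R(\theta,\mathcal A)+e^{-n})$ for all $\theta$.*

*Proof.* Fix a test instance $x$ and run $\mathcal A$ on a block.

(a) Let $\phi$ be its prediction at $x$, averaged over its internal randomness. Apply theorem 2 to each coordinate of $\phi-\eta_\theta(x)$ to obtain
$$\mathbb E\|\tilde\phi-\eta_\theta(x)\|^2\le\mathbb E\|\phi-\eta_\theta(x)\|^2.$$
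Output the projection of $\tilde\phi$ onto the simplex. Neither averaging nor projecting increases the regret.

(b) Let $\phi_b$ be the probability of predicting $b$ at $x$ given the block, and let $p_b=\mathbb E\phi_b$. Let $w_b$ be the average of $\tilde\phi_b$ over $K=\lceil4k/\xi^2\rceil$ independent blocks of $T$-samples. Then
$$\sum_bw_b=1,\qquad\mathbb Ew_b=p_b,\qquad\operatorname{Var}w_b\le p_b/K.$$
Put $\tau=(kK)^{-1/2}$. Define $u(w)$ to be $0$ for $w\le0$, $w^2/(2\tau)$ on $[0,\tau]$, and $w-\tau/2$ for $w\ge\tau$. Predict $b$ with probability proportional to $u(w_b)$.

Let $c=\frac12\sqrt{k/K}\le\xi/4$. Since $u(w)\ge w-\tau/2$, the normalizing sum is at least $1-c$. Since $u(p_b)\le p_b$ and $u'$ is $1/\tau$-Lipschitz,
$$\mathbb Eu(w_b)\le p_b+\frac{p_b}{2\tau K}=(1+c)p_b.$$
Each $b$ is therefore predicted with probability at most $\frac{1+c}{1-c}p_b\le(1+\xi)p_b$. Multiply by $r(\eta_\theta(x),b)\ge0$, sum over $b$, and average over $x$. ∎

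### 3.3 Reconstructions That Are Not Faithful

When $\gamma=2$ we add noise to $S$, at a rate too small for $n$ samples to detect.

**Lemma 1.** *Suppose $\gamma<\infty$ and fix $c\in(0,1)$. For each $n$ there is a corruption $S'$ with a faithful reconstruction from $T$ and with $\kappa=O(n^{\gamma-1})$, such that $n$ $S'$-samples can be coupled to equal $n$ $S$-samples with probability at least $1-c$.*

*Proof.* If $\gamma=1$ take $S'=S$. Otherwise let $S'$ replace the output of $S$ by a uniform element of $Z_S$ with probability $\lambda=c/n$. If $RT=S$, then
$$R'=(1-\lambda)R+\frac{\lambda}{|Z_S|}\mathbf 1\mathbf 1^{\top}$$
satisfies $R'T=S'$. The entries of $R'$ are bounded uniformly in $n$, and those of $S'$ are at least $\lambda/|Z_S|$. Hence $R'$ is faithful and (1) holds with $\kappa=O(1/\lambda)$. ∎

Kearns [10] showed that the mean of a function of one clean sample can be estimated from noisy samples. Queries about several samples are studied in [5, 7]. The next lemma answers a query about $n$ samples at a cost of at most order $n^2$.

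**Lemma 2.** *Suppose $\gamma<\infty$ and fix $\tau\in(0,1)$. Let $\phi$ be a $[0,1]$-valued function of $n$ $S$-samples, and let $\beta\in(0,\frac12]$. There is a statistic of $O(n^\gamma\log(1/\beta))$ $T$-samples that, under every distribution, is within $\tau$ of $\mathbb E\phi$ with probability at least $1-\beta$.*

*Proof.* Use lemma 1 with $c=\tau/4$, and take blocks of $\lceil4\kappa n\lceil\log(4/\tau)\rceil\rceil$ thinned $S'$-samples. Evaluate $\phi$ on the first $n$ non-blank entries, with value $0$ if there are too few. These changes move its mean by at most $\tau/2$.

By theorem 2, the corrected statistic has this new mean and variance at most $1$. An average over $\lceil16/\tau^2\rceil$ blocks is within $\tau/2$ of its mean with probability at least $3/4$. Take the median of $O(\log(1/\beta))$ such averages. ∎

### 3.4 Arbitrary Prediction Losses

We use lemma 2 to learn where the prediction of $\mathcal A$ is likely to fall. Helly's theorem then supplies a single prediction compatible with all the answers.

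*Proof of theorem 1(a).* Put $\tau=1/(4(d+1))$. Let $\mathcal Q$ be a $\delta$-net of the simplex in $\ell_1$, of size $\delta^{-O(d)}$, and let $\mathcal V=\{\delta,2\delta,\dots,\lceil1/\delta\rceil\delta\}$. Note that $|r(q,b)-r(q',b)|\le\|q-q'\|_1$.

Fix $x$, and let $\hat b$ be the random prediction of $\mathcal A$ at $x$. For $q\in\mathcal Q$ and $v\in\mathcal V$, estimate
$$p(q,v)=\Pr\big(r(q,\hat b)>v\big)$$
by lemma 2. With $O(n^\gamma\log(1/\delta))$ samples, all the estimates are accurate to within $\tau$ except with probability $\delta$. Work on this event. If a step below is impossible, the algorithm predicts arbitrarily.

Let $v_q$ be the least $v\in\mathcal V$ whose estimate is at most $2\tau$. It exists because $p(q,v)=0$ for $v\ge1$, and it satisfies $p(q,v_q)\le3\tau$. Since $3\tau(d+1)<1$, any $d+1$ of the constraints $r(q,b)\le v_q$ have a common solution $b$.

Each constraint is a half space in the loss vector $\ell(\cdot,b)\in\mathbb R^d$. Intersect these half spaces with the convex hull of the loss vectors. By Helly's theorem the resulting sets have a common point. Hence there is a finite mixture $\mu$ of predictions with $\mathbb E_{b\sim\mu}r(q,b)\le v_q$ for every $q\in\mathcal Q$. The new algorithm predicts by drawing from $\mu$.

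Take $q\in\mathcal Q$ within $\delta$ of $\eta_\theta(x)$. Either $v_q=\delta$, or $p(q,v_q-\delta)>\tau$ by minimality. In both cases Markov's inequality gives $v_q\le\delta+\mathbb E\,r(q,\hat b)/\tau$. Including the failure event, the expected regret at $x$ is at most
$$4(d+1)\,\mathbb E\,r(\eta_\theta(x),\hat b)+(4d+7)\delta.$$
Average over $x$ and rescale $\delta$. ∎

### 3.5 Arbitrary Metrics

In a general metric space there may be too many queries for a union bound. We use instead the following consequence of theorem 2.

**Lemma 3.** *Let $\theta$ have a finitely supported prior, jointly distributed with random variables $U$ and $D$. Let $F$ be a block of $N$ thinned samples and $E$ a block of $N$ $T$-samples, each independent of $(U,D)$ given $\theta$. Then*
$$I(U;F\mid D)\le I(U;E\mid D).$$

This says that $E$ is *less noisy* than $F$ in the sense of Körner and Marton [11]. That order is known to tensorize [17] and to be characterized by $\chi^2$ divergences [12]. Ben-David and Blais [2] used a comparison of this kind for non-adaptive algorithms with a binary output.

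To reach arbitrary metrics, we repeatedly resample an estimate, halving the information it carries beyond the available $T$-samples. The triangle inequality controls the error introduced in each round. The proof of theorem 1(b) is in section 7.4.

## 4 Lower Bounds for Exchanging Corruptions

### 4.1 Tightness of the Exponent

**Theorem 4.** *Each of the following holds both for prediction under $01$ loss and for estimation of a real number.*

*(a) If $\gamma(S,T)=2$, there is an experiment with $\underline{\mathcal R}(S,n)=O(n^{-1})$ and $\underline{\mathcal R}(T,n)=\Omega(n^{-1/2})$.*

*(b) If $\gamma(S,T)=\infty$, there is an experiment with $\underline{\mathcal R}(S,n)=e^{-\Omega(n)}$ and $\underline{\mathcal R}(T,n)=\Omega(1)$.*

In (a), the relevant information is carried by rare labels. The corruption $S$ shows them against a background of zero, while $T$ mixes them with common labels.

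### 4.2 Combinations of Corrupted Data

The introduction of [20] asks how $n$ clean labels compare with a data set of $n_1$ noisy and $n_2$ partial labels. Take the noise kernel to be reconstructible with positive entries, and the partial label kernel to be that of [20]. Their exponents relative to clean data are $2$ and $1$ (section 7.1). Applying theorem 1 to the better of the two sources shows that, up to the factors in that theorem, the data set is always worth at least
$$\sqrt{n_1}+n_2$$
clean labels.

In the worst case it is worth no more. In the experiment of theorem 4(a), its minimax risk is $\Omega(1/(\sqrt{n_1}+n_2))$, while $n$ clean labels give $O(1/n)$ (section 7.5). The guaranteed value of a data set is therefore not linear in its composition.

### 4.3 Unrestricted Losses

Some structure on the loss is needed. With none, simulation by rejection sampling is the only general way to exchange corruptions.

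**Theorem 5.** *If $S$ has a nonnegative reconstruction from $T$, then an $S$-sample can be simulated from a constant expected number of $T$-samples. Otherwise there is an $n$ such that, for every $m$, some experiment and some $\{0,1\}$-valued regret satisfy*
$$\underline{\mathcal R}(S,n)\le0.1,\qquad\underline{\mathcal R}(T,m)\ge0.9.$$

For example, symmetric binary noise at rates $0.1$ and $0.3$ has exponent $1$ in both directions, yet the first has no nonnegative reconstruction from the second.

## 5 What if the Clean Problem is Realizable?

Call a distribution *realizable* if its label is a function of its instance, and consider $01$ loss. For VC classes, rates under label noise are well understood [1, 13].

For arbitrary families of distributions, Hopkins, Kane, Lovett and Mahajan [9] run a clean learner on all labelings of $n$ instances and then select among its outputs. Their reduction multiplies the sample size by order $\epsilon^{-2}$ for agnostic learning. Combined with the bound of [1], it gives order $\epsilon^{-1}$ under label noise. The correct factor is logarithmic. A related passage from erasures to errors is known for linear codes [8].

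Let $\Delta_-$ and $\Delta_+$ be the minimum and maximum of $\|T(y)-T(y')\|_2^2$ over $y\ne y'$.

**Theorem 6.** *Suppose the columns of $T$ are distinct. For every algorithm $\mathcal A$ using $n$ clean samples and every $\delta\in(0,\frac12]$, there is an algorithm $\tilde{\mathcal A}$ using at most $400\,n\log(d/\delta)/\Delta_-$ $T$-samples such that, for every realizable $P_\theta$,*
$$\mathcal R(\theta,\tilde{\mathcal A})\le\Big(2+\frac{8\Delta_+}{\Delta_-}\Big)\mathcal R(\theta,\mathcal A)+2\delta .$$
*If one column of $T$ is absolutely continuous with respect to another, the factor $\log(1/\delta)$ is necessary, whatever constant multiplies the risk.*

For binary label noise the multiplier is $10$. In this case $\Delta_-=2\alpha(T)^2$, where $\alpha$ is the coefficient of ergodicity used in [20]. Distinct columns are necessary even to distinguish constant labelings.

The proof runs $\mathcal A$ on labels supplied by a posterior draw. Those labels are cheap to describe when the draw is accurate. A PAC-Bayes argument then bounds the error of the draw in terms of itself.

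## 6 Conclusion

For prediction and metric estimation, the worst case price of exchanging two label corruptions is linear, quadratic or infinite. It is determined by the spans and supports of their rows. For realizable classification, distinct columns already make the extra factor logarithmic.

Three limitations remain. We do not know whether all the logarithms in theorem 1 are needed. Our prediction results measure regret against the Bayes rule, and do not cover regret against a class that excludes it. Finally, the algorithms are not computationally efficient, and cannot be in general if learning parity with noise is hard [5].

## 7 Appendix

### 7.1 Examples

Call an output of $T$ an *anchor* for $y$ if only $y$ can produce it. Then $\gamma(I,T)=1$ exactly when every label has an anchor.

| Corruption $T$ | $\gamma(I,T)$ | Realizable factor at error $\epsilon$ |
|---|---|---|
| Missing labels, each class sometimes observed | $1$ | $O(1)$ |
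| Partial labels, spurious labels added with probability $\sigma<1$ | $1$ | $O(1)$ |
| Binary noise, one or two sided, $0<\sigma_{-1}+\sigma_1<1$ | $2$ | $\Theta(\log(1/\epsilon))$ |
| Three class symmetric noise, $0<\sigma<2/3$ | $2$ | $\Theta(\log(1/\epsilon))$ |
| Three labels, two outputs, distinct positive columns | $\infty$ | $\Theta(\log(1/\epsilon))$ |

The $O(1)$ entries follow from theorem 3 and carry its additive term of order $e^{-n}$.

If $S$ has positive entries, every reconstruction of it is faithful. So any two positive reconstructible corruptions give the same rate exponent in every problem of section 2.2. The presence of such noise can change the exponent, but its level cannot.

### 7.2 From Priors to All Distributions

**Lemma 4.** *Suppose the actions form a compact metrizable space, and each regret is a continuous $[0,1]$-valued function of the action. Let $b:\Theta\to\mathbb R$. Suppose that for every finitely supported prior $\pi$, some algorithm using $m$ samples satisfies $\mathbb E_\pi\mathcal R(\theta,\mathcal A)\le\mathbb E_\pi b(\theta)$. Then one algorithm using $m$ samples satisfies $\mathcal R(\theta,\mathcal A)\le b(\theta)$ for all $\theta$.*

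*Proof.* An algorithm assigns a distribution on actions to each of countably many data sets. Algorithms therefore form a compact convex set, on which each risk is affine and continuous. The minimax theorem gives the conclusion on each finite subset of $\Theta$. Compactness gives it on $\Theta$. ∎

This applies to estimation problems, and to $01$ loss with action space $Y^X$.

### 7.3 Proof of Lemma 3

For a prior $\mu$, let $F_\mu$ and $E_\mu$ be the laws of the two blocks. Both conclusions of theorem 2 survive averaging over a prior. From
$$1+\chi^2(P\|Q)=\sup_{\phi\text{ bounded}}\big(2\,\mathbb E_P\phi-\mathbb E_Q\phi^2\big)$$
we obtain $\chi^2(F_\mu\|F_\nu)\le\chi^2(E_\mu\|E_\nu)$ for all priors $\mu,\nu$. The identity
$$D_{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-s)P+sQ\big)\,\frac{ds}{s}$$
then gives $D_{KL}(F_\mu\|F_\nu)\le D_{KL}(E_\mu\|E_\nu)$. Take $\mu$ to be the posterior given $(U,D)$ and $\nu$ the posterior given $D$, and average. ∎

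### 7.4 Proof of Theorem 1(b)

Fix a finitely supported prior. Write $\psi=\psi(\theta)$, and let $\epsilon$ be the average risk of $\mathcal A$. The integers $k$ and $J$ are chosen at the end, independently of the prior.

**Making the algorithm robust.** Take $S'$ from lemma 1 with $c=1/256$. Run $\mathcal A$ on $k$ independent batches of $n$ $S'$-samples, obtaining $a_1,\dots,a_k$. Output a geometric median $\hat a$, that is, a minimizer of $\sum_i\rho(a,a_i)$ (compare [14]).

Couple these runs with runs on $S$-samples, with outputs $a_i^*$. The probability that more than $k/4$ batches differ is at most $2^k256^{-k/4}=2^{-k}$.

The quantity $\rho(\hat a,a_i)-\rho(\psi,a_i)$ is at least $\rho(\hat a,\psi)-2\rho(a_i^*,\psi)$ for an unchanged batch. It is at least $-\rho(\hat a,\psi)$ for every batch, and its sum over $i$ is nonpositive. Outside the exceptional event, therefore,
$$\rho(\hat a,\psi)\le\frac4k\sum_i\rho(a_i^*,\psi).$$
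Run this procedure on a block $F$ of $N=\lceil4\kappa kn\rceil=O(kn^\gamma)$ thinned $S'$-samples. Its output $a(F)$ has average risk
$$\epsilon'\le4\epsilon+2^{1-k}.$$

**Halving the information.** We construct data $D_j$, available from $T$-samples, and auxiliary estimates $U_j\in A$. Put $I_j=I(U_j;\theta\mid D_j)$.

Let $U_0$ be the output of $\mathcal A$ on $n$ $S$-samples, and let $D_0$ consist of their instances. Then
$$\mathbb E\rho(U_0,\psi)=\epsilon,\qquad I_0\le n\log|Z_S|.$$

Given $(U_j,D_j)$, draw two fresh blocks $E,E'$ of $N$ $T$-samples. The chain rule and data processing give
$$I(U_j;E\mid D_j)+I(U_j;E'\mid D_j,E)\le I_j.$$
One of the two terms is at most $I_j/2$. Accordingly, let $D_{j+1}$ be $D_j$ or $(D_j,E)$. This is the conditioning argument of [15, 18]. For a fresh thinned block $F$, lemma 3 gives
$$I(U_j;F\mid D_{j+1})\le I_j/2.$$

Draw $U_{j+1}$ from the conditional law of $U_j$ given $(F,D_{j+1})$, using fresh randomness. Then $(U_{j+1},F,D_{j+1})$ and $(U_j,F,D_{j+1})$ have the same law. Moreover $U_{j+1}$ is independent of $\theta$ given $(F,D_{j+1})$. Hence
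$$I_{j+1}\le I(U_{j+1};F\mid D_{j+1})=I(U_j;F\mid D_{j+1})\le I_j/2.$$
The same equality of laws, with the triangle inequality, gives
$$\mathbb E\rho(U_{j+1},\psi)\le\mathbb E\rho(U_{j+1},a(F))+\epsilon'=\mathbb E\rho(U_j,a(F))+\epsilon'\le\mathbb E\rho(U_j,\psi)+2\epsilon'.$$

**The algorithm.** Observe $D_J$, which takes at most $n+JN$ $T$-samples. Output a draw from the law of $U_J$ given $D_J$. By Pinsker's inequality the average risk is at most
$$\mathbb E\rho(U_J,\psi)+\sqrt{I_J/2}\le(8J+1)\epsilon+4J2^{-k}+\sqrt{2^{-J}n\log|Z_S|}.$$
Choose $J$ and then $k$, both $O(\log(n/\delta))$, so that each of the last two terms is at most $\delta/2$. Apply lemma 4 with $b(\theta)=(8J+1)\mathcal R(\theta,\mathcal A)+\delta$. ∎

### 7.5 Proof of Theorem 4

**(a) The experiment.** There is a row $S_z$, with support $Y_0$, outside the span of the rows of $T$ supported in $Y_0$. As $S_z$ lies in the span of all the rows, $Y_0\ne Y$.

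Choose $u$ supported in $Y_0$, orthogonal to every row of $T$ supported there, with $\langle S_z,u\rangle>0$. For suitably small $c_1,c_2>0$, the vectors $u_\pm=c_1(\mathbf 1_{Y_0}\pm c_2u)$ are nonnegative, have mass at most $1/d$, and satisfy
$$1<\frac{\langle S_z,u_+\rangle}{\langle S_z,u_-\rangle}\le2.$$
Let $\nu$ be uniform on $Y\setminus Y_0$.

The unknowns are $\theta=(s,\pm)$ with $s\in\{4^{-1},4^{-2},\dots\}$. The instance is uniform on $\{1,2\}$, and
$$\eta_\theta(1)=su_\pm+(1-s\|u_\pm\|_1)\nu.$$
At instance $2$, two fixed labels have probabilities $\frac12\pm s$ and $\frac12\mp s$.

Every label outside $Y_0$ is always optimal at instance $1$. At instance $2$, choosing the label for the wrong sign costs regret $s$. For estimation, take $\psi=\pm s$ and $A=[-\frac12,\frac12]$.

**Upper bound for $S$.** The observation $(1,z)$ has probability $p_\theta=\frac s2\langle S_z,u_\pm\rangle$. For distinct $\theta$, these numbers have ratios bounded away from $1$. Choose $\hat\theta$ with $p_{\hat\theta}$ closest to the empirical frequency $\hat p$. If $\hat p=0$, estimate $\psi$ by $0$ and guess the sign.

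By the Chernoff bound, $\theta$ is misidentified with probability at most $2e^{-cns}$. The $01$ regret is thus at most $2se^{-cns}=O(1/n)$. For estimation, $|\hat\psi|=O(\hat p)$ and $\mathbb E\hat p^2\le p_\theta^2+p_\theta/n$. Cauchy–Schwarz bounds the risk by
$$O\big((s+1/n)e^{-cns/2}\big)=O(1/n).$$

**Lower bound for $T$.** Compare $(s,+)$ with $(s,-)$. At instance $1$, outputs whose rows are supported in $Y_0$ have equal probabilities under the two. Every other output has probability bounded below, uniformly in $s$, and its two probabilities differ by $O(s)$. At instance $2$, even the clean laws have squared Hellinger distance $O(s^2)$.

So one $T$-sample has squared Hellinger distance $O(s^2)$, while the two regrets of any action sum to at least $s$. Le Cam's two point method, with $s$ a small multiple of $n^{-1/2}$, gives the claim.

For section 4.2, take $S=I$ and let $T$ be the noise kernel. A clean sample, and hence a partial label, has squared Hellinger distance $O(s)$. The whole data set therefore has squared distance $O(n_1s^2+n_2s)$. Take $s$ to be a small multiple of $1/(\sqrt{n_1}+n_2)$.

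**(b)** There is a $u$ with $Tu=0$ and $Su\ne0$. Its entries sum to zero because $T$ is stochastic. Use one instance and the two label distributions $\frac1d\mathbf 1\pm cu$, with targets $\pm\frac12$. Their $S$-laws differ, so they can be distinguished with exponentially small error. Their $T$-laws are equal, and no label is optimal for both. ∎

### 7.6 Proof of Theorem 5

If $R\ge0$, choose $c>0$ so that the columns of $cR$ sum to at most $1$. Given $(x,t)$, output $(x,z)$ with probability $cR(z,t)$, and otherwise reject. This accepts with probability $c$ and then yields an $S$-sample.

Otherwise some row $S_z$ lies outside the cone generated by the rows of $T$. By Farkas' lemma there is a $w\in\mathbb R^Y$ with
$$\langle w,T_t\rangle\le0\ \text{ for all }t,\qquad\langle w,S_z\rangle=3\|S_z\|_1.$$
Let the instance be uniform on $L$ points. Let $\Theta$ consist of the labelings $f$ whose label frequencies are within $L^{-1/3}$ of uniform. An action is a set of $k$ instances. Its regret is $0$ if the average of $w(f(x))$ over the set is at least $1$, and is $1$ otherwise.

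For large $L$, an instance with $S$-label $z$ has expected score at least $2$. Choose the first $k$ such instances. By Hoeffding's inequality, for large enough constants $k$ and $n$ this has risk at most $0.1$ for all large $L$.

Now fix $m$, draw $f$ uniformly from all labelings, and let $L\to\infty$. With probability $1-o(1)$, $f\in\Theta$ and no instance repeats among $m$ $T$-samples. Given data without repeats, the labels are independent and each has expected score at most $0$. For unseen instances this uses $\langle w,\mathbf 1\rangle=\sum_t\langle w,T_t\rangle\le0$. Every action therefore succeeds with conditional probability $e^{-\Omega(k)}$, which is at most $0.05$ for large $k$. ∎

### 7.7 Proof of Theorem 6

**A score.** Put $s(t,y)=\frac1{16}\|e_t-T(y)\|_2^2$. For $y'\ne y$ and $t\sim T(y)$, let $W=s(t,y')-s(t,y)$ and $\Delta=\|T(y)-T(y')\|_2^2$. Then
$$16W=\langle T(y)-T(y'),\,2e_t-T(y)-T(y')\rangle.$$
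Hence $\mathbb EW=\Delta/16$ and $W^2\le\Delta/32$. Put $a=\Delta_-/32$ and $b=\Delta_+/16$. Using $e^{-W}\le1-W+W^2$ for $|W|\le1$,
$$\mathbb Ee^{-W}\le1-a,\qquad\mathbb EW\le b.\tag{3}$$

**A posterior draw.** Fix a finitely supported prior on realizable distributions. Let $f$ be the labeling function of $\theta$, and let $\epsilon$ be the average risk of $\mathcal A$. Put
$$m=\Big\lceil\frac{4n\log(d/\delta)}a\Big\rceil .$$
Given $\theta$, draw independently $m$ $T$-samples $(u_i,t_i)$ and unlabelled instances $x_1,\dots,x_n$ and $v_1,\dots,v_m$. Draw $\theta'$ from the posterior given all of these, and let $f'$ be its labeling function.

The unlabelled instances play symmetric roles. The probability that $f'$ and $f$ disagree at any given one of them is therefore the same number $p$. Treating $v_1$ as the test instance and predicting $f'(v_1)$ gives an algorithm with average risk $p$. It uses at most $n+2m\le400\,n\log(d/\delta)/\Delta_-$ samples.

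For $\mathbf y\in Y^n$, let $h_{\mathbf y}$ be the output of $\mathcal A$ on $(x_i,y_i)_{i\le n}$, using one independent random seed for all $\mathbf y$. Let $h$ be the output for the labels given by $f$. Let $h'$ be the output for the labels $\mathbf y'$ given by $f'$.

**An exponential inequality.** For $g:X\to Y$ define
$$G(g)=\frac a2\sum_{i=1}^m\mathbf 1\{g(v_i)\ne f(v_i)\}-\sum_{i=1}^m\big(s(t_i,g(u_i))-s(t_i,f(u_i))\big).$$
Fix $\theta$ and a function $g$ with error $e$. By (3) and $\exp(a/2)\le1+a$,
$$\mathbb E\exp G(g)\le(1+ae)^m(1-ae)^m\le1.$$

Let $Q$ be the distribution on $Y^n$ that independently keeps each $f(x_i)$ with probability $1-\delta$, and otherwise draws a uniform label. Given $\theta$, both $Q$ and the family $(h_{\mathbf y})$ are independent of the $(u_i,t_i,v_i)$. So
$$\mathbb E\sum_{\mathbf y}Q(\mathbf y)\exp G(h_{\mathbf y})\le1.$$
Keep only the term $\mathbf y'$ and apply Jensen's inequality, as in the PAC-Bayes bounds of [22]. This gives
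$$\mathbb EG(h')\le\mathbb E\log\frac1{Q(\mathbf y')}\le np\log(d/\delta)+2n\delta.\tag{4}$$

**Closing the bound.** Replacing $\theta$ by $\theta'$ leaves its joint law with the data and the seed unchanged. This is often called the Nishimori identity [4]. It has two consequences.

First, $\Pr(h'(v_i)\ne f'(v_i))=\epsilon$, and therefore $\Pr(h'(v_i)\ne f(v_i))\ge p-\epsilon$. Second, since $h$ is independent of $(u_i,t_i)$ given $\theta$, (3) gives
$$\mathbb E\,s(t_i,h'(u_i))=\mathbb E\,s(t_i,h(u_i))\le\mathbb E\,s(t_i,f(u_i))+b\epsilon.$$
Substituting both into (4),
$$\frac{am}2(p-\epsilon)-bm\epsilon\le np\log(d/\delta)+2n\delta\le\frac{am}4\,p+\frac{am}2\,\delta.$$
Hence
$$p\le\Big(2+\frac{4b}a\Big)\epsilon+2\delta=\Big(2+\frac{8\Delta_+}{\Delta_-}\Big)\epsilon+2\delta.$$
Lemma 4, applied to the family of all realizable distributions, completes the upper bound.

**Necessity of the logarithm.** We use a sparse class, as in the lower bounds of [13]. Suppose $K=D_{KL}(T(y')\|T(y))<\infty$ for some $y\ne y'$. Let the instance be uniform on $L\ge16$ points. One unknown point has label $y'$, and the rest have label $y$.

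With $n=jL$ clean samples, the risk is at most $e^{-j}/L$. Under the uniform prior, $m$ $T$-samples carry at most $mK/L$ nats about the exceptional point. If $m\le L\log L/(4K)$, Fano's inequality shows that every algorithm misidentifies the labeling with probability at least $\frac12$. Its risk is then at least $1/(2L)$.

Given any proposed multiplier $C$, fix $j$ with $Ce^{-j}<\frac14$, and put $\delta=1/(8L)$. Risk at most $Ce^{-j}/L+2\delta$ then requires $m=\Omega(n\log(1/\delta))$. ∎

## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.

[2] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

[3] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[4] L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Advances in Physics*, 2016.

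[5] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

[6] T. Cannings, Y. Fan and R. Samworth. Classification with imperfect training labels. *Biometrika*, 2020.

[7] V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

[8] J. Hązła, A. Samorodnitsky and O. Sberlo. On codes decoding a constant fraction of errors on the BSC. *STOC*, 2021.

[9] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[11] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

[12] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

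[13] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[14] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[15] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[16] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NIPS*, 2013.

[17] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[19] H. Reeve and A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*, 2019.

[20] B. van Rooyen and R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.

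[21] B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 2018.

[22] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.
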